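\documentclass[10pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\textnormal{E}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\FDP}{\textnormal{FDP}}

\begin{document}
\title[Discrete FDR control by comparing areas]
{An area proof of FDR control for the discrete Benjamini-Yekutieli procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\"ohler's discrete version of the Benjamini-Yekutieli procedure keeps the
false discovery rate below the nominal level however the $p$-values depend on
each other. A short proof of this result and of the general bound behind it is
given. The bound is the area of a union of rectangles, and the inequalities
follow because one region of the plane lies inside another. Neither
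conditioning, summation by parts nor calibration to e-values is needed.
\end{abstract}
\maketitle

\section{Introduction}
When $n$ hypotheses $H_1,\ldots,H_n$ are tested together, a common goal is to
control the false discovery rate (FDR) of \citet{BH95}, i.e.\ the expected
fraction of the rejections that are erroneous. \citet{BY01} achieved this
without dependence assumptions by a step-up procedure (BY in what follows), and
\citet{Sarkar08a,Sarkar08b} obtained further procedures of this kind. These
methods are designed for uniform $p$-values and can be very conservative for
discrete tests. For that case \citet{Doehler16} bounded the FDR of any step-up
procedure in terms of the actual null distributions, and deduced a general rule
for choosing critical values. His proof starts from a leave-one-out inequality
of \citet[Lemma 3.3]{Sarkar07} and ends with two summations by parts.

Shorter arguments are known for the BY procedure, and they carry over to
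discrete tests. The simplest that we know are the two in
\citet[Section 5]{Wang22}. One expands the reciprocal of the number of
rejections into a telescoping sum; \citet[Lemma 3.2(iii)]{BR08} use an integral
in the same way. The other bounds the contribution of each true hypothesis by a
step function of its own $p$-value, which after rescaling is an e-value in the
sense used by \citet{WR22}. This bound is implicit in \citet{BY01}, and it is
the one used recently by \citet[Section 6]{Ramdas26}. For $p$-values that are
valid only on average, \citet{Armstrong22} reduces the problem to the classical
one by a random permutation, while \citet{IWR24} use compound e-values.

In this note we prove D\"ohler's bound and his rule, in full generality, by
comparing areas. Section~\ref{sec:theory} contains the proofs, which rely on no
outside result, followed by a comparison with the earlier arguments and an
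example. Section~\ref{sec:discussion} discusses the scope of the method.

\section{Theoretical results}\label{sec:theory}
Let $PV_1,\ldots,PV_n\in[0,1]$ be the $p$-values and let $F_j$ be the
distribution function that $PV_j$ has when $H_j$ is true. Write $I$ for the set
of indices of the true hypotheses, and put $G_I=\sum_{j\in I}F_j$ and
$G=\sum_{j=1}^nF_j$. The dependence between the $p$-values is arbitrary.

\begin{assumption}\label{ass}
$F_j(0)=0$ for $j=1,\ldots,n$.
\end{assumption}

Fix critical values $0=c_0\le c_1\le\cdots\le c_n\le1$. The step-up procedure
rejects the hypotheses with the $R$ smallest $p$-values, where $R$ is the
largest $r$ with $PV_{(r)}\le c_r$, and $R=0$ if there is none. If $V$ of the
rejected hypotheses are true, then $\FDP=V/\max(R,1)$ and $\FDR(c)=\E(\FDP)$.

The main result is Proposition 1 of \citet{Doehler16}.

\begin{prop}\label{prop:main}
Under assumption~\ref{ass}, the step-up procedure satisfies
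\begin{equation}\label{eq:bound}
\FDR(c)\le\sum_{r=1}^n\frac{G_I(c_r)-G_I(c_{r-1})}{r}
\le\sum_{r=1}^n\frac{G(c_r)-G(c_{r-1})}{r}.
\end{equation}
\end{prop}

\subsubsection*{Comments}
D\"ohler states the result under the usual condition $F_j(u)\le u$ and remarks
that the weaker assumption~\ref{ass} is enough. Imposing it also for
$j\notin I$ costs nothing: for these $j$ we only use that $F_j$ is
non-decreasing, and replacing $F_j$ by $F_j-F_j(0)$ neither changes
\eqref{eq:bound} nor increases $G$.

\begin{proof}
For a sequence $0=a_0\le a_1\le\cdots\le a_n$ define
\[
A(a)=\text{area of }\ \bigcup_{r=1}^n\,(0,1/r]\times(0,a_r].
\]
At heights in $(a_{r-1},a_r]$ the widest rectangle present has width $1/r$, so
\begin{equation}\label{eq:area}
A(a)=\sum_{r=1}^n\frac{a_r-a_{r-1}}{r}.
\end{equation}
Let $N_0=0$ and $N_r=\#\{j\in I: PV_j\le c_r\}$ for $r\ge1$, so that
$\E N_r=G_I(c_r)$. If $R\ge1$, all rejected $p$-values are at most $c_R$. Hence
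$\FDP\le N_R/R$, which is the area of one of the rectangles defining $A(N)$.
Thus $\FDP\le A(N)$, and this also holds if $R=0$. Since \eqref{eq:area} is
linear in $a$, and since taller rectangles have a larger union,
\[
\FDR(c)\le\E A(N)=A(G_I(c))\le A(G(c)),
\]
where $G_I$ and $G$ are applied to $c$ termwise. By \eqref{eq:area} this is
\eqref{eq:bound}.
\end{proof}

Enlarging the rectangles once more gives the rule for choosing critical values,
Corollary 1 of \citet{Doehler16}.

\begin{coro}\label{coro:main}
Let assumption~\ref{ass} hold, let $\alpha\in(0,1)$, and let
$0=\widetilde y_0\le\widetilde y_1\le\cdots\le\widetilde y_n$ be not all zero.
Put $D=\sum_{r=1}^n(\widetilde y_r-\widetilde y_{r-1})/r$ and suppose that
\begin{equation}\label{eq:rule}
G(c_r)\le y_r:=\frac{\alpha}{D}\,\widetilde y_r,\qquad r=1,\ldots,n.
\end{equation}
\begin{itemize}
\item[(a)] Whatever the dependence between the $p$-values, $\FDR(c)\le\alpha$.
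\item[(b)] For $\widetilde y_r=r$, condition \eqref{eq:rule} reads
$G(c_r)\le\alpha r/\sum_{i=1}^n i^{-1}$ (discrete BY procedure).
\item[(c)] For $\widetilde y_r=r(r+1)$, it reads
$G(c_r)\le\alpha r(r+1)/(2n)$ (discrete Sarkar procedure).
\end{itemize}
\end{coro}

\begin{proof}
We have
$\FDR(c)\le A(G(c))\le A(y)=\frac{\alpha}{D}A(\widetilde y)=\alpha$.
In (b) and (c) the increments of $\widetilde y$ are $1$ and $2r$, so
$D=\sum_{i=1}^n i^{-1}$ and $D=2n$ respectively.
\end{proof}

\subsubsection*{Comments}
For uniform $p$-values $G(x)=nx$, and equality in (b) and (c) gives the
critical values of \citet{BY01} and \citet{Sarkar08b}.

To see what has been saved, we write out the two short arguments from the
introduction in the present setting.
\begin{enumerate}
\item[(i)] \emph{Telescoping.} Put $w_r=1/(r(r+1))$ for $r<n$ and $w_n=1/n$.
One checks that $1/R=\sum_{r\ge R}w_r$, replaces $c_R$ by $c_r$ in the $r$th
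term and takes expectations. This gives $\FDR(c)\le\sum_rw_rG_I(c_r)$. To reach
\eqref{eq:bound}, and to recognise the constant $D$, one still needs the
summation by parts
\begin{equation}\label{eq:abel}
\sum_{r=1}^nw_ra_r=\sum_{r=1}^n\frac{a_r-a_{r-1}}{r}.
\end{equation}
\item[(ii)] \emph{Step function.} Put $\varphi(x)=1/\min\{r\ge1:x\le c_r\}$ for
$x\le c_n$ and $\varphi(x)=0$ otherwise. One checks that each true $H_j$
contributes at most $\varphi(PV_j)$ to the FDP, takes expectations and sums
over $j$. This gives \eqref{eq:bound}. However, \eqref{eq:rule} bounds the
values of $G$ and not its increments, so it cannot be inserted into
\eqref{eq:bound} term by term. FDR control requires a second argument, either
\eqref{eq:abel} or a stochastic ordering result for the monotone function
$\varphi$.
\end{enumerate}
Thus each argument proves a bound in one form and then has to convert it. The
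area needs no conversion. By its definition it dominates each $a_r/r$ and
increases with $a$, so neither fact requires a calculation. Formula
\eqref{eq:area} is the only identity to be checked, and the weights $w_r$, the
function $\varphi$ and the identity \eqref{eq:abel} all drop out.

The simplification concerns the proposition and the corollary together. For
\eqref{eq:bound} alone, argument (ii) is about as short as ours. Nor is the
inequality $\FDP\le A(N)$ itself new, since
$A(N)=\sum_rw_rN_r=\sum_{j\in I}\varphi(PV_j)$: argument (i) cuts our region
into vertical strips and argument (ii) cuts it into horizontal ones. The counts
$N_r$ occur, together with the weights $w_r$, in the proof of
\citet[Lemma 3.1]{LR05}, which extends an inequality of \citet{Hommel83}. A
rectangle under a monotone graph is the familiar picture for Markov's
inequality, and a staircase is the familiar picture for summation by parts. Our
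contribution is only to work with the region itself, which we have not seen
done for FDR bounds.

\subsubsection*{Example}
Take $n=3$ and let each null distribution have masses $0.01$, $0.03$, $0.01$,
$0.95$ at the points $0.01$, $0.04$, $0.05$, $1$. For $c=(0.01,0.04,0.05)$ we
get $G(c)=(0.03,0.12,0.15)$, omitting the terms with index $0$. The discrete BY
procedure with $\alpha=0.11$ has $y=(0.06,0.12,0.18)$. The second increment of
$G(c)$ exceeds that of $y$, so the sums \eqref{eq:area} cannot be compared term
by term. The regions are nevertheless nested, with areas $0.085$ and $0.11$
(figure~\ref{fig}, right). If $I=\{1,2\}$ and the observed $p$-values are
$0.01$, $0.04$, $0.05$, then $R=3$ and $N=(1,2,2)$, so $\FDP=2/3$ and
$A(N)=3/2$ (figure~\ref{fig}, left).

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=3.8cm,y=1.5cm,font=\footnotesize]
\fill[gray!35] (0,0) rectangle (0.3333,2);
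\draw[thick] (0,0)--(1,0)--(1,1)--(0.5,1)--(0.5,2)--(0,2)--cycle;
\node[left] at (0,1) {$1$};
\node[left] at (0,2) {$2$};
\node[below] at (0.3333,0) {$\frac13$};
\node[below] at (0.5,0) {$\frac12$};
\node[below] at (1,0) {$1$};
\node at (0.1667,1) {FDP};
\end{tikzpicture}
\qquad
\begin{tikzpicture}[x=3.8cm,y=0.5cm,font=\footnotesize]
\fill[gray!35] (0,0)--(1,0)--(1,1)--(0.5,1)--(0.5,4)--(0.3333,4)
  --(0.3333,5)--(0,5)--cycle;
\draw[thick] (0,0)--(1,0)--(1,2)--(0.5,2)--(0.5,4)--(0.3333,4)
  --(0.3333,6)--(0,6)--cycle;
\node[left] at (0,2) {$0.06$};
\node[left] at (0,4) {$0.12$};
\node[left] at (0,6) {$0.18$};
\node[below] at (0.3333,0) {$\frac13$};
\node[below] at (0.5,0) {$\frac12$};
\node[below] at (1,0) {$1$};
\node at (0.25,2) {$A(G(c))$};
\end{tikzpicture}
\caption{Left: the rectangle of area FDP (shaded) inside the region of area
$A(N)$. Right: the region of area $A(G(c))$ (shaded) inside the region of area
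$A(y)=\alpha$.}
\label{fig}
\end{figure}

\section{Discussion}\label{sec:discussion}
We have obtained D\"ohler's two bounds and the validity of his procedures from
the single chain
\[
\FDR(c)\le\E A(N)=A(G_I(c))\le A(G(c))\le A(y)=\alpha.
\]

The only property of the procedure that was used is that all rejected
$p$-values are at most $c_R$. This is the self-consistency condition of
\citet{BR08}, so the proof applies unchanged to step-down and step-up-down
procedures.

Finally, the conclusion $\FDR(c)\le\alpha$ uses the distribution of the
$p$-values only through the inequalities $\E N_r\le y_r$. It therefore remains
true when the $F_j$ are merely upper bounds for the null distribution
functions, as happens for composite hypotheses. For the same reason the chain
proves the result of \citet{Armstrong22} that the BY procedure controls the FDR
whenever $\sum_{j\in I}P(PV_j\le x)\le nx$ for all $x\in[0,1]$.

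\end{document}
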